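# HOW FAST DO WEIGHTS DIVERGE IN BACKPROPAGATION?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This report studies the growth of weights under gradient flow in feedforward tanh nets, for arbitrary architectures, training sets and initial weights. First-layer weights are always $O(\log t)$, and those of hidden neurons are $O(\log\log t)$ when the error tends to zero. Both bounds are attained. The largest weight seen up to time $t$ has size $t^{\alpha+o(1)}$, where $\alpha$ belongs to a finite set determined by the net and the data. The exponents that can occur are exactly the numbers in $[0,1/2]$.

## 1 Introduction

Backpropagation often drives the weights of a net to infinity. Sontag [So88] proved that, with no hidden neurons and separable data, the gradient system has no bounded solutions. He argued heuristically that diverging weights grow like $\log t$, suggested that the divergence result should extend to multilayer nets, and asked how widely this "log rule" holds. A proposal to extrapolate weights from a short training run depends on the answer.

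The rule has since been proved for linear classifiers with losses of logistic type ([SH+18], [JT19]). Powers of $\log t$ govern homogeneous nets [LL20], and that analysis has been extended to quasi-homogeneous and nearly homogeneous models ([KYMG22], [CZ+25]). For general sigmoidal nets, trajectories either converge or tend to infinity [KGDJ25], and they have a limiting direction [DJK26]; see also [NO26] on non-oscillation.

Less is known about rates in such nets. The general bound is the square-root bound given by the energy inequality, while the experiments in [KGDJ25] again suggest logarithmic growth. Divergence through cancellation of large weights is described in [MM+25]. The closest result that we know is due to Lau [La26], who obtains growth of order $t^{1/3}$ from open sets of initial weights, for certain regression nets with a linear output and an activation having nonzero second derivative at the origin.

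We shall prove three results.

- In the first layer, the log rule is a valid upper bound for every net, however the other weights behave. For hidden neurons it improves to $\log\log t$ when the training set is learned (Theorem 1).
- Every trajectory has a growth exponent $\alpha\in[0,1/2]$, and a given problem has only finitely many. If $\alpha>0$, the error approaches its limit at the rate $t^{2\alpha-1+o(1)}$ (Theorem 2).
- These statements are sharp. One hidden neuron and three examples produce every exponent in $(0,1/2)$, and two hidden neurons produce growth of order $\sqrt t/\log t$. Even when the error tends to zero, hidden weights may grow like any power of $\log t$ with exponent in $(0,1)$ (Theorem 3).

As in the lemma of [So88], time is continuous throughout.

## 2 The gradient system

A *net* is a finite acyclic directed graph with a separate weight on each edge. Its sources carry the inputs, one of which may be constant so as to provide thresholds. Every other node is a *neuron*, which applies $\theta=\tanh$ to the weighted sum of its predecessors. There is one sink, the output neuron, and the remaining neurons are *hidden*. A neuron is in the *first layer* if all its predecessors are sources.

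Let $x$ be the vector of weights, and let $(u^i,y^i)$, $1\le i\le n$, be a training set with $y^i=\pm1$. Write $z_i$ for $y^i$ times the sum entering the output neuron on input $u^i$. The square error and its gradient system are

$$E(x)=\sum_i\ell(z_i),\qquad \ell(z)=(1-\theta(z))^2,\qquad \dot x=-\nabla E(x).$$

Since $\dot E=-|\dot x|^2$, the Cauchy–Schwarz inequality gives

$$\int_s^t|\dot x|\le\sqrt{(t-s)\,\big(E(x(s))-E(x(t))\big)}.\tag{1}$$

So solutions exist for all $t\ge0$, and $|x(t)|=O(\sqrt t)$. The letters $c,C$ denote positive constants that may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$, which for rates in time is meant for large times.

Call a trajectory *successful* if $E<1$ at some time. If the net can classify the training set correctly, then scaling up the output weights makes $E<1$, so successful trajectories fill a nonempty open set. The next lemma shows that they all diverge. Its proof is the smoothed margin argument of [LL20], applied only to the output weights (compare [KYMG22]).

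**Lemma 1.** *Let $a$ be the vector of weights into the output neuron, and $\xi$ the vector of all other weights. Put $\nu=|a|$ and $\gamma=-(\log E)/\nu$. If $E(x(0))<1$, then $\gamma$ is positive, nondecreasing and bounded, and*

$$z_i\ge\gamma\nu/4,\qquad \dot\nu\ge\gamma E.\tag{2}$$

*Moreover $E=O(1/t)$, $\nu\asymp\log t$ and $|\xi|=o(\log t)$.*

**Proof.** The function $\varphi=-\log\ell$ has $\varphi(0)=0$ and $\varphi'=2(1+\theta)\in(0,4)$, so it is increasing and convex. Put $g=-\log E>0$. Since $\ell(z_i)\le E$, we have $z_i>0$ and

$$g\le\varphi(z_i)\le z_i\varphi'(z_i)\le4z_i.$$

This is the first inequality in (2). Each $z_i$ is linear in $a$, with a coefficient vector bounded in norm by a constant $H$. Hence $\gamma\le4H$, $|\dot a|\le4HE$, and

$$\nu\dot\nu=\sum_i\ell(z_i)\varphi'(z_i)z_i\ge Eg,$$

which is the second inequality. Now $\dot g=|\dot x|^2/E\ge\gamma\dot\nu+|\dot\xi|^2/E$, so

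$$\dot\gamma\ge|\dot\xi|^2/(E\nu)\ge0.$$

From $\dot E\le-\dot\nu^2\le-\gamma(0)^2E^2$ we get $E=O(1/t)$. Then $|\dot a|\le4HE$ and $\nu\ge g/(4H)$ give $\nu\asymp\log t$. Finally, for $T<t$,

$$|\xi(t)-\xi(T)|^2\le\int_T^t\frac{|\dot\xi|^2}{E\nu}\int_T^tE\nu\le\big(\gamma(\infty)-\gamma(T)\big)\frac{\nu(t)^2}{2\gamma(0)}.$$

Since $T$ may be taken arbitrarily large, $|\xi|=o(\nu)$. ∎

## 3 Weights in the first layer

An example $u^i$ moves the weight vector $w$ of a first-layer neuron only along $u^i$, and it has almost no effect unless $w$ lies in a slab around the hyperplane $u^i\cdot w=0$. These slabs are unbounded. Nevertheless, no choice of backpropagated signals can carry $w$ far. The induction that shows this is in the spirit of the perceptron cycling theorem [BL70] and of [Me96].

**Lemma 2.** *Given $u^1,\dots,u^n\in\mathbb R^m$, there is a constant $K$ such that, for all continuous functions $c_i$, every solution of*

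$$\dot w=\sum_ic_i(t)\,\theta'(u^i\cdot w)\,u^i$$

*satisfies*

$$|w(T)-w(0)|\le K\log(2+S),\qquad S=\int_0^T\sum_i|c_i|.$$

**Proof.** We first prove a version with sharp cutoffs. Suppose that $v$ is absolutely continuous and $\dot v=\sum_ib_i(t)u^i$, where $b_i(t)=0$ whenever $v(t)$ is outside the slab $|u^i\cdot v|\le L$. We claim that $|v(T)-v(0)|\le K_0L$, with $K_0$ depending only on the $u^i$.

Use induction on $n$, the case $n=0$ being trivial. Let $K_1$ be a constant that works for every subfamily of $n-1$ vectors. If some slab is never met, the induction hypothesis applies. Otherwise let $t_1$ be the largest of the first hitting times of the $n$ slabs. One coefficient vanishes on $[0,t_1)$, so $|v(t)-v(0)|\le K_1L$ for $t\le t_1$. Every slab has been met by time $t_1$, and therefore

$$|u^i\cdot v(0)|\le(1+K_1|u^i|)L\quad\text{for all }i.$$

Reversing time gives the same bounds for $v(T)$. The difference $v(T)-v(0)$ lies in the span of the $u^i$, on which $\max_i|u^i\cdot v|$ is a norm. This proves the claim.

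Now let $U=\max_i|u^i|$, and let $e(t)$ be the sum of those terms of $\dot w$ for which $|u^i\cdot w|>\log(2+S)$. Since $\theta'(z)\le4e^{-2|z|}$,

$$\int_0^T|e|\le\frac{4US}{(2+S)^2}\le U.$$

The claim applies to $v(t)=w(t)-\int_0^te$ with $L=\log(2+S)+U^2$, and the lemma follows. ∎

**Theorem 1.** *For every net, training set and trajectory, the weights into a first-layer neuron are $O(\log t)$. If the trajectory is successful and the neuron is hidden, they are $O(\log\log t)$.*

**Proof.** These weights obey the equation of Lemma 2, with $u^i$ restricted to the inputs that the neuron reads. Here $-c_i$ is the derivative of the $i$-th error term with respect to the output of the neuron. For the output neuron it is bounded. For a hidden neuron it is $\pm\ell'(z_i)$ times a sum, over paths to the output, of products of weights and values of $\theta'$. As $|\ell'|\le4\ell$, there is then an integer $p$ with

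$$|c_i|\le CE\,(1+|x|)^p.$$

By (1), $S$ grows at most polynomially in $T$ in either case. For a hidden neuron on a successful trajectory, Lemma 1 gives $S=O((\log T)^{p+1})$. Apply Lemma 2. ∎

The XOR experiment in [So88] tests whether $t\dot w(t)$ settles to a constant, and one of the weights plotted goes from an input to the hidden neuron. On a successful trajectory such a constant can only be zero.

## 4 Growth exponents

We turn to the whole weight vector. Put

$$R(t)=1+\max_{s\le t}|x(s)|,\qquad E_\infty=\lim_{t\to\infty}E(x(t)).$$

To see what to expect, take one weight $r>0$ and $E=r^{-\beta}$. Then $\dot r=\beta r^{-1-\beta}$, so $r\asymp t^\alpha$ and $E\asymp t^{2\alpha-1}$, with $\alpha=1/(2+\beta)$. We shall attach a number $\beta\in[0,\infty]$ to every diverging trajectory. It is an analogue of the characteristic exponent in the proof of Thom's gradient conjecture [KMP00]; see [Gr07] for semialgebraic functions at infinity.

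"Definable" will mean definable in the real exponential field, which is o-minimal [Wi96]. The function $E$ is definable and analytic. We use the standard monotonicity and curve selection theorems [vdD98], and the following facts.

- A gradient trajectory of an analytic function that has a finite accumulation point converges to a critical point [Lo84].
- A definable $C^1$ function $q$ on $\mathbb R^N$ has finitely many critical values, and finitely many *asymptotic critical values* [DA00]. The latter are the finite limits of $q(x_k)$ along sequences with $|x_k|\to\infty$ and $|x_k|\,|\nabla q(x_k)|\to0$.

**Theorem 2.** *For every net and training set there is a finite set $\mathcal A\subset[0,1/2]$ such that each trajectory satisfies*

$$R(t)=t^{\alpha+o(1)}$$

*for some $\alpha\in\mathcal A$. If $\alpha>0$, then also $E(x(t))-E_\infty=t^{2\alpha-1+o(1)}$.*

**Proof.** A convergent trajectory has $\alpha=0$, so assume that $r=|x(t)|\to\infty$. Since $\int|\nabla E|^2dt<\infty$, we have $\liminf t|\nabla E|^2=0$. Also $r^2=O(t)$. Thus $E_\infty$ is one of the finitely many asymptotic critical values of $E$, and we may regard it as fixed. Put $D=E-E_\infty$. Along the trajectory, $D$ is positive and decreases to zero.

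*Existence of $\beta$.* On the open set $\{D>0,\ r>2\}$ define

$$q=-\frac{\log D}{\log r},$$

and let $\mathcal K$ be its set of asymptotic critical values. This set is finite. Indeed, compose $q$ with a definable $C^1$ function that is the identity below $M$ and constant above $M+1$. Extend by that constant to $\{D\le0\}$, and multiply by a cutoff that vanishes for $r\le3$ and equals 1 for $r\ge4$. The result is a definable $C^1$ function on the whole space, so $\mathcal K\cap(-\infty,M)$ is finite for each $M$. Since $\mathcal K$ is definable, it is finite.

Put $V=-r\nabla E/D$. This vector points along $\dot x$, and

$$r\log r\,\nabla q=V-q\,x/r.$$

Let $I$ be a compact interval disjoint from $\mathcal K$. When $q\in I$ and $r$ is large, we have $r|\nabla q|\ge c$, and hence $|V|\ge c\log r-|q|$. So at all sufficiently late times at which $q\in I$,

$$\dot q\ge\frac{|V|-|q|}{r\log r}\,|\dot x|\ge\frac c2\,\frac{|\dot x|}r>0.\tag{3}$$

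Each level outside $\mathcal K$ can therefore eventually be crossed only upwards. It follows that $q(x(t))$ has a limit $\beta\in[0,\infty]$. If $\beta$ were finite and outside $\mathcal K$, integration of (3) would give $q\ge(c/2)\log r-C\to\infty$. Thus $\beta\in\mathcal K\cup\{\infty\}$. It remains to prove the assertions with

$$\alpha=1/(2+\beta).\tag{4}$$

*A gradient inequality.* For every $\epsilon>0$, we have $|\nabla E|\ge Dr^{-1-\epsilon}$ at all late times. Otherwise curve selection gives a definable curve in the set

$$\{D>0,\ |\nabla E|<Dr^{-1-\epsilon}\}$$

along which $r\to\infty$ and $D\to0$. Its tail is $C^1$ and can be parametrized by $r$. The derivative of each coordinate is eventually monotone, and is bounded because the coordinate is at most $r$ in size. Hence $|d\log D/dr|\le Cr^{-1-\epsilon}$ on this curve, which contradicts $D\to0$.

On the trajectory we obtain $\frac d{dt}(1/D)\ge r^{-2-2\epsilon}$ for large $t$. Therefore

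$$t\,D\le R^{2+o(1)}.\tag{5}$$

In the other direction, (1) bounds the length travelled during $[s,2s]$ by $\sqrt{sD(x(s))}$. Summing over dyadic intervals shows that, for $\alpha\ge0$,

$$D\le t^{2\alpha-1+o(1)}\quad\Longrightarrow\quad R\le t^{\alpha+o(1)}.\tag{6}$$

*The rate in time.* Suppose that $0<\beta<\infty$. Then $r=D^{-1/\beta+o(1)}$, and the same holds for $R$ because $D$ decreases. Now (5) gives $R\ge t^{\alpha-o(1)}$, so

$$D=R^{-\beta+o(1)}\le t^{-\alpha\beta+o(1)}=t^{2\alpha-1+o(1)}.$$

By (6), $R=t^{\alpha+o(1)}$, and the formula for $D$ follows.

If $\beta=\infty$, then $R=D^{-o(1)}$. So (5) gives $D\le t^{-1+o(1)}$, and (6) gives $R=t^{o(1)}$.

If $\beta=0$, then $1/D=R^{o(1)}$. So (5) and (1) give $R=t^{1/2+o(1)}$, and $D=t^{o(1)}$. ∎

## 5 Rapidly diverging weights

The exponent is zero when there are no hidden neurons, by Theorem 1, and on successful trajectories, by Lemma 1. We now show that all the other values allowed by Theorem 2 occur.

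Fix numbers $0<u_1<u_2<u_3$ with $u_1u_3>u_2^2$, and labels $(y_1,y_2,y_3)=(-1,+1,-1)$. Put

$$\beta=\frac{u_2}{u_1}-1,\qquad\kappa=\frac{u_3}{u_2}-1>\beta,\qquad\alpha=\frac1{2+\beta}=\frac{u_1}{u_1+u_2}.$$

Any $\alpha\in(0,1/2)$ can be obtained in this way. Consider

$$f(u)=b\,\theta(wu)-d,\qquad f_i=f(u_i).$$

An increasing $f$ cannot match all three labels. It can make $f_1$ very negative while keeping $f_2$ and $f_3$ near zero, but this requires a saturated neuron and a large weight $b$. Let

$$\Omega_M=\{(w,b,d):\ w>0,\ b>0,\ f_1\le-M,\ |f_2|\le1,\ |f_3|\le1\}.$$

We allow variable coefficients in the next lemma, since it will be used for two different nets.

**Lemma 3.** *Let $M$ be sufficiently large, depending only on the $u_i$. Suppose that a curve in $\Omega_M$, defined for $\tau\ge0$, satisfies*

$$\frac d{d\tau}(w,b,d)=\sum_i\rho_i(\tau)\,y_i\nabla f_i,$$

*where the $\rho_i$ are continuous and nonnegative, and*

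$$\rho_1=O(e^{2f_1}),\qquad\rho_2+\rho_3=O(1),\qquad\liminf_{T\to\infty}\frac1T\int_0^T(\rho_2+\rho_3)>0.$$

*Then $b=\tau^{\alpha+o(1)}$, $d=b+O(1)$ and $w\asymp\log\tau$.*

**Proof.** Put $e_i=1-\theta(wu_i)\asymp\exp(-2wu_i)$, so that $f_i=b-d-be_i$. In $\Omega_M$,

$$b\ge be_1\ge f_2-f_1\ge M-1,\qquad\frac{e_2-e_3}{e_1-e_2}=\frac{f_3-f_2}{f_2-f_1}\le\frac2{M-1}.$$

The quotient on the left is positive and continuous for $w>0$, and has a positive limit at $w=0$. So both $b$ and $w$ are uniformly large when $M$ is large. In particular $e_3\le e_2/2$, whence $be_2\le2(f_3-f_2)\le4$. It follows that

$$d=b+O(1),\qquad f_1=-be_1+O(1),\qquad w\asymp\log b.$$

Since $e_2\asymp e_1^{1+\beta}$ and $e_3\asymp e_2^{1+\kappa}$, we also have

$$be_2\asymp(be_1)^{1+\beta}b^{-\beta}\ge b^{-\beta},\qquad be_3\le Cb^{-\kappa}.\tag{7}$$

Let $\lambda=b+d$ and $P_i=\rho_ibe_i$. With primes for $d/d\tau$, the equations give

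$$d'=\rho_1-\rho_2+\rho_3,\qquad\lambda'=-\frac1b\sum_iy_iP_i,\qquad w'=\sum_iy_iu_i(2-e_i)P_i.$$

For a fixed $s>0$, the function $J_s=\lambda^2/2+sw/u_1$ satisfies $J_s\asymp b^2$ and

$$J_s'=\sum_iy_iP_i\Big[\frac{su_i}{u_1}(2-e_i)-\frac\lambda b\Big].$$

As $M\to\infty$, the bracket tends uniformly to $2(su_i/u_1-1)$. Fix $s\in(u_1/u_2,1)$. Inspecting signs, we get for large $M$

$$J_s'\ge cP_2-CP_3,\qquad J_2'\le CP_2.\tag{8}$$

All constants so far depend only on the $u_i$.

*Lower bound.* By (7) and (8), after increasing $M$ once more,

$$\big(J_s^{1+\beta/2}\big)'\ge c\rho_2-Cb^{\beta-\kappa}\rho_3\ge c\Big(\rho_2-\frac{\rho_3}2\Big)\ge\frac c4(\rho_2+\rho_3)-\frac{3c}4\,d'.$$

The last step uses $\rho_3-\rho_2\le d'$. Integrating, and using $d=b+O(1)$, we obtain $b\ge c\tau^\alpha$ for large $\tau$.

*Upper bound.* Let $Y=\lambda e_1$, so that $be_1\le Y\le3be_1$. Then

$$(\log Y)'=-\sum_iy_iP_i\Big[\frac1{\lambda b}+u_1u_i(2-e_1)(2-e_i)\Big]\le C(P_1+P_3)-cP_2.$$

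Take $T$ so large that $Y(0)<3\log T$, and let $G=\{\tau\le T:Y(\tau)>3\log T\}$. The integral of $(\log Y)'$ over $G$ equals the positive part of $\log\big(Y(T)/(3\log T)\big)$, so it is nonnegative. On $G$ we have $be_1>\log T$, and so

$$P_1\le C\,be_1\exp(-2be_1)\le C/T.$$

Hence $\int_GP_2\le C+C\int_0^TP_3$. By (7), $P_3\le Cb^{-\beta}$ everywhere, and $P_2\le C(\log T)^{1+\beta}b^{-\beta}$ on $[0,T]\setminus G$. The second inequality in (8) and the lower bound now give

$$b(T)^2\le C+C(\log T)^{1+\beta}\int_0^Tb^{-\beta}\le C(\log T)^{1+\beta}\,T^{2\alpha}.$$

Thus $b=\tau^{\alpha+o(1)}$, and $w\asymp\log b\asymp\log\tau$. ∎

To reach the exponent $1/2$, we need a way to place a local minimum at a prescribed limit of the net.

**Lemma 4.** *Let $F(u;p,\varepsilon)$, with $p\in\mathbb R^k$, be smooth near $\mathbb R\times\{(p_0,0)\}$. Suppose that its $k+1$ partial derivatives in $(p,\varepsilon)$ at $(p_0,0)$ are linearly independent functions of $u$. Then there are a point $p_*$, as near to $p_0$ as desired, and a training set with distinct inputs and labels $\pm1$, such that the error $\hat E(p,\varepsilon)$ of $\theta\circ F$ has these two properties: $p_*$ is a nondegenerate local minimum of $\hat E(\cdot,0)$, and $\hat E_\varepsilon(p_*,0)>0$.*

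**Proof.** Choose points $v_0,\dots,v_k$ so that $\Phi(p,\varepsilon)=(\theta(F(v_j;p,\varepsilon)))_j$ is a local diffeomorphism at $(p_0,0)$. Choose a rational vector $\eta\in(-1,1)^{k+1}$ very near $\Phi(p_0,0)$, on the side $\varepsilon<0$ of the local hypersurface $\Phi(\{\varepsilon=0\})$. Let $\Phi(p_*,0)$ be the point of that hypersurface nearest to $\eta$. Then $|\Phi-\eta|^2$ has both properties.

For a suitable integer $N$, present each $v_j$ exactly $N$ times, with label $+1$ in a fraction $(1+\eta_j)/2$ of the cases. The error is $N|\Phi-\eta|^2$ plus a constant. By the implicit function theorem, both properties survive a small perturbation that makes the inputs distinct, with a slightly moved $p_*$. ∎

**Theorem 3.** *Each of the following holds for a nonempty open set of initial weights.*

*(a) The net $\theta(f(u))$, trained on $u_1,u_2,u_3$ with labels $-1,+1,-1$, has*

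$$|x(t)|=t^{\alpha+o(1)},\qquad w\asymp\log t,\qquad\text{where }\alpha=\frac{u_1}{u_1+u_2}.$$

*(b) The net $\theta\big(a_1\theta(f(u))+a_2v\big)$, trained on the inputs $(u,v)=(u_1,0),(u_2,1),(u_3,-1)$ with the same labels, is successful and has*

$$b=(\log t)^{2\alpha+o(1)},\qquad w\asymp\log\log t.$$

*(c) For a suitable training set, the net $\theta\big(a\,\theta(b\,\theta(wu+\sigma))-d\big)$ has*

$$|x(t)|\asymp\sqrt t/\log t.$$

*(d) For each $k\ge1$ and a suitable training set, the fully connected net $\theta\big(\sum_{j=1}^kb_j\theta(w_ju)\big)$ has growth exponent at least $\frac12-\frac1{4k}$.*

**Proof.** Fix $M$ as in Lemma 3. Observe that if $b=d=(e_1e_2)^{-1/2}$ and $w\to\infty$, then

$$f_1\to-\infty,\qquad f_2\to0,\qquad f_3\to0.\tag{9}$$

(a) When $b,w>0$ we have $f_2\le f_3$, and expanding the squares gives

$$E\ge2+\ell(-f_1)+\theta(f_2)^2+\theta(f_3)^2.$$

So for small $\delta$ the open set $\{b>0,\ w>0,\ E<2+\delta\}$ lies in $\Omega_M$. It is nonempty by (9). It is forward invariant, because $E$ decreases and $f_2-f_1\ge M-1$ prevents $bw$ from reaching zero. Lemma 3 applies with $\tau=t$ and $\rho_i=-\ell'(y_if_i)$, since $\rho_1\le16e^{4f_1}$ and $\rho_2\asymp\rho_3\asymp1$.

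(b) Here

$$z_1=-a_1\theta(f_1),\qquad z_2=a_2+a_1\theta(f_2),\qquad z_3=a_2-a_1\theta(f_3).$$

In the notation of Lemma 1, let $W$ be the open set where $a_1,b,w>0$ and $\gamma/4>1/\sqrt2-\delta$. If all $z_i>0$ and $a$ is scaled to infinity, then $\gamma/4\to\min_iz_i/\nu$. Taking $a_1=a_2$ and using (9), we see that $W$ is nonempty.

In $W$ we have $E<1$, $z_1\le a_1$ and $z_2+z_3\le2a_2$. By (2), both coordinates of the unit vector $a/\nu$ exceed $1/\sqrt2-\delta$, so both equal $1/\sqrt2+O(\delta)$. Using (2) again,

$$\theta(f_1)\le-1+C\delta,\qquad-C\delta\le\theta(f_2)\le\theta(f_3)\le C\delta.$$

So $(w,b,d)\in\Omega_M$ if $\delta$ is small. These estimates prevent $a_1$ and $bw$ from reaching zero, and $\gamma$ does not decrease. Thus $W$ is forward invariant.

Use the time $\tau=(\nu^2-\nu(0)^2)/2\asymp(\log t)^2$. By (2), $\dot\tau\ge\gamma E\nu$. The equation of Lemma 3 holds with

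$$\rho_i=-\ell'(z_i)\,a_1\theta'(f_i)/\dot\tau\le C\theta'(f_i),$$

which gives its first two conditions. Since $\dot a_2=-\ell'(z_2)-\ell'(z_3)>0$, we have

$$(\rho_2+\rho_3)\dot\tau\ge\theta'(1)\,a_1\dot a_2\ge c\,a_2\dot a_2.$$

As $a_2^2\asymp\tau$, integration gives the third condition. Lemma 3 now yields (b).

(c) For $a,b>0$ use the coordinates $p=(Z,A,X,w)$ and $\varepsilon$, where

$$Z=a-d,\qquad A=2ae^{-2b},\qquad X=4be^{-2\sigma},\qquad\varepsilon=1/b.$$

With $h=e^{-2wu}$, the sum entering the output neuron is

$$F=Z-\frac{AQ}{1+e^{-2/\varepsilon}Q},\qquad Q=\exp\frac{Xh}{1+\varepsilon Xh/4}.$$

This extends smoothly across $\varepsilon=0$ if $e^{-2/\varepsilon}$ is replaced by zero for $\varepsilon\le0$. At $p_0=(0,1,1,1)$ and $\varepsilon=0$, its five partial derivatives are nonzero multiples of

$$1,\qquad e^h,\qquad he^h,\qquad uhe^h,\qquad h^2e^h.$$

They have different orders of growth as $u\to-\infty$, so Lemma 4 applies.

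Choose a small box $|p-p_*|\le\delta$, $0\le\varepsilon\le\delta$, on which $A$, $X$ and $\hat E_\varepsilon$ are positive and $(p_*,0)$ is the only minimizer of $\hat E$. Start inside the box, with $\varepsilon>0$ and with error smaller than its minimum on the faces $|p-p_*|=\delta$ and $\varepsilon=\delta$. The trajectory cannot reach these faces. It cannot reach $\varepsilon=0$ either, since weights are finite at finite times. So it stays in the box. There, for small $\delta$, the quantity $\lambda=a+d$ satisfies

$$\lambda\asymp a\asymp|x|,\qquad b\asymp\log\lambda.$$

The chain rule gives

$$\dot\lambda=-\frac Aa\hat E_A,\qquad\dot\sigma=2X\hat E_X,\qquad\dot b=2A\hat E_A-\frac Xb\hat E_X+\frac{\hat E_\varepsilon}{b^2}.$$

Hence $2a\dot\lambda=\hat E_\varepsilon/b^2-\dot b-\dot\sigma/(2b)$, and so

$$\frac c{b^2}-C|\dot x|\le\frac d{dt}\lambda^2\le\frac C{b^2}+C|\dot x|.$$

By (1), $\int_0^t|\dot x|=O(\sqrt t)$ and $b=O(\log t)$. The left inequality therefore gives $\lambda^2\ge ct/(\log t)^2$ for large $t$. It follows that $b\asymp\log t$, and the right inequality gives $\lambda^2\le Ct/(\log t)^2$.

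(d) Near zero, $\theta(z)=\sum_lc_lz^{2l+1}$ with every $c_l\ne0$. Put $s_j=w_j^2$ and $\mu_l=\sum_jb_jw_j^{2l+1}$ for $0\le l<k$. Writing $\theta(wu)=w\,g_u(w^2)$, the sum entering the output neuron is $\sum_jb_jw_jg_u(s_j)$.

This sum is unchanged if $g_u(\zeta)$ is replaced by its remainder modulo $\prod_j(\zeta-s_j)$, whose coefficients are analytic in $s$ near zero. The remainder of $\zeta^k$ is $(\sum_js_j)\zeta^{k-1}+O(|s|^2)$, and the higher powers contribute $O(|s|^2)$. So the sum is an analytic function of $(\mu,s)$, equal to

$$\sum_{l<k}c_l\mu_lu^{2l+1}+\varepsilon\,c_k\mu_{k-1}u^{2k+1}+O(|s|^2),\qquad\varepsilon=\sum_js_j.$$

Apply Lemma 4 to this expression without its remainder term, with $p=\mu$ and $\mu_{k-1}\ne0$. Let $E_*=\hat E(\mu_*,0)$. On a small box $|\mu-\mu_*|\le\delta$, $|w|\le\delta$, the true error then satisfies

$$E-E_*\ge c\big(|\mu-\mu_*|^2+|w|^2\big),\qquad\text{and also}\qquad c\le|\mu_{k-1}|\le|b|\,|w|^{2k-1}.$$

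Errors arbitrarily near $E_*$ occur in the box: take small distinct $w_j>0$ and solve the Vandermonde system $\mu=\mu_*$ for $b$. A trajectory starting in the box with error close enough to $E_*$ stays there. It also has $E_\infty=E_*$, because $E$ has only finitely many critical and asymptotic critical values. Thus $w\to0$, $|x|\to\infty$, and

$$E-E_\infty\ge c\,|x|^{-2/(2k-1)}.$$

The number $\beta$ in the proof of Theorem 2 is therefore at most $2/(2k-1)$, and (4) gives the assertion. ∎

## 6 Conclusions

The log rule holds as an upper bound in the first layer of every net, and it gives the order of the output weights on successful trajectories. Beyond that it fails as badly as the energy inequality permits, since the growth exponents of tanh nets fill the interval $[0,1/2]$. Parts (a) and (b) of Theorem 3 show that both bounds of Theorem 1 are attained. Part (b) also shows that the bound $o(\log t)$ for hidden weights in Lemma 1 cannot be replaced by any smaller power of $\log t$.

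Some questions are left open:

- Can the exponent $1/2$ occur with only one hidden layer?
- Which exponents occur in fully connected nets with a threshold at every neuron?
- How large can the set $\mathcal A$ be, in terms of the numbers of weights and examples?
- Which of the fast rates survive in discrete time with a fixed learning rate?
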